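# Univalence or Parametricity: Classifying the Fixpoints on the Universe

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametricity translation of dependent type theory must say which relations it allows between types. Its answer is itself a relation between universes, which must be allowed in turn. Two classes are known to have this fixpoint property: all relations, and the equivalences. We determine all such classes, for translations of univalent type theory that change only the clause for the universe and whose allowed relations do not depend on the universe level. In the classical model in spaces, there are exactly two at each positive finite arity. For diagrams on any countable direct category with finite slices, we give a complete classification: each cell carries an arbitrary relation, an equivalence, or no information. In simplicial spaces, and in affine or cartesian cubical spaces, there are exactly two classes closed under pushouts, and all others are their coskeletal versions. Finally, working constructively, we show that a binary translation that allows all identity relations is determined, at each level, by a single proposition.

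## 1 Introduction

Representation independence begins with a choice: what should count as a correspondence between two representations? Unary and binary numbers correspond through an equivalence. Fractions and rational numbers correspond through a quotient map. A programmer would like to choose a kind of correspondence and have every construction of the language respect it. With dependent types and universes, this turns out to leave very little choice.

*Parametricity.* The abstraction theorem of Reynolds [14], extended to dependent types by Bernardy, Jansson and Paterson [3], allows every relation. It is very general, but knowing that two types are related provides no way to move a term from one to the other.

*Univalence.* The univalent parametricity of Tabareau, Tanter and Sozeau [21] allows only equivalences, and can therefore transport any term as a black box. Its authors identify the delicate point of the construction. Since Typeᵢ : Typeᵢ₊₁, the allowed relations must assemble into an allowed relation. For equivalences, this *fixpoint property* is the univalence axiom.

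*The Challenge of a Third Translation.* The same paper warns that other variants may lack a fixpoint. It lists quotients as a case beyond its reach, and observes that universes had not been studied for the homotopical inverse diagrams of Kapulkin and Lumsdaine [10], which generalize its setting. These remarks lead to one question: **which classes of relations have the fixpoint property?** A class could be specified by any condition on surjectivity, cardinality or homotopy groups. For iterated or internal parametricity, it could impose a different condition in each dimension.

*The Classification.* We consider translations of univalent type theory that keep the usual clauses for Π, Σ, identity types and ℕ, and whose allowed relations do not depend on the universe level. Two translations are identified when they allow the same relations. The first three results below concern the model in spaces, over ZFC with an infinite sequence of inaccessible cardinals.

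- At each positive finite arity, ordinary and univalent parametricity are the only two translations (Corollary 3.2).
- On a countable direct category with finite slices, every translation is obtained by deleting some cells and declaring some arrows to be equivalences. We determine exactly which choices work (Theorem 3.1).
- On simplices, affine cubes and cartesian cubes, a class closed under pushouts consists either of all families or of the locally constant ones. Without pushouts, the only further possibility is to discard the information above some dimension (Theorem 3.5).
- Without classical axioms, a binary translation that allows all identity relations allows, at each level, exactly the relations that become equivalences under one proposition (Theorem 7.1).

Any translation into type theory with univalence can be interpreted in spaces [11], so these results constrain syntactic translations. For general shapes, our existence results are semantic.

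We first turn the abstraction theorem into closure conditions (§2) and state the classification (§3). We then study what the fixpoint generates (§4), and treat direct shapes (§5), simplices and cubes (§6), and the constructive case (§7). We return to the examples in §8 and to quotients in §9. Related work is discussed in §10.

## 2 Changing the Universe Is Not Free

### 2.1 Variants of the Parametricity Translation

Write ⟦A⟧ for the relation assigned to a type A, and [t] for the witness assigned to a term t. Up to equivalence, the binary translation has these clauses:

- ⟦Πa:A. B⟧ f g is Π a a′ (r : ⟦A⟧ a a′). ⟦B⟧ (f a) (g a′).
- ⟦Σa:A. B⟧ (a,b) (a′,b′) is Σ(r : ⟦A⟧ a a′). ⟦B⟧ b b′.
- ⟦a = b⟧ p p′ says that transport along p and p′ takes [a] to [b].
- ⟦ℕ⟧ is equality.

A *variant* keeps these clauses and sets

> ⟦Typeᵢ⟧ A B := Σ(R : A → B → Typeᵢ). Kᵢ(A,B,R).

Its abstraction theorem requires K to be preserved by each type former, and requires an inhabitant of Kᵢ₊₁(Typeᵢ, Typeᵢ, ⟦Typeᵢ⟧).

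The ordinary translation interprets types as spans A ← ΣR → B, and the universe of spans is univalent [18]. A variant replaces this universe with another one that projects onto it. The new universe is univalent exactly when the projection is an embedding. Thus **if the variant translates the univalence axiom, each Kᵢ is a proposition.**

We also require Kᵢ and Kᵢ₊₁ to agree on relations of level i. Both this requirement and the fixpoint matter. Allowing only i-truncated relations at level i gives a further variant that depends on the level. Set-valued relations satisfy everything except the fixpoint.

### 2.2 Shapes

Other forms of parametricity replace spans with other diagrams.

A *direct shape* is a countable category with finite slices and a degree function to ℕ that every non-identity arrow increases. Presheaves on it are inverse diagrams [18]. The n-ary shape has n objects with one arrow each to a top object. Finite posets give Kripke predicates, ω gives step-indexed predicates, and semi-cubes give iterated binary parametricity [9].

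A *reflexive shape* is the simplex category, the category of cartesian cubes, or that of affine cubes. An arrow [k] → [m] of cartesian cubes assigns to each output coordinate either 0, 1, or an input coordinate. It is affine if no input is used twice. Affine cubes underlie internal parametricity [1, 5], and simplices underlie simplicial type theory [15].

For a shape I, we work in the ∞-category of presheaves of spaces on I. It models univalent type theory [19]. We identify an object c with the presheaf it represents. An object X over c is then a presheaf on I/c. We write X(u) for its value at u : d → c, and X(c) for its space of sections. Exponentials X^Y are taken over c.

A *sieve* on c is a subobject of c. The *support* of X is the sieve of arrows u with X(u) nonempty. The *boundary* ∂c is the sieve of arrows that are not split epimorphisms.

In all our shapes, ∂c is a colimit of representables of lower degree. For direct shapes, it consists of the non-identity arrows. For reflexive shapes, it is the union of the proper faces, whose nonempty intersections are again faces.

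### 2.3 Notions of Relation

Fix inaccessible cardinals κ₀ < κ₁ < ⋯. A map has *level i* if its fibers are κᵢ-small, and is *small* if it has some level. Whenever we take a limit or a sum, all its terms have a common level.

Suppose that for each c we are given a class K(c) of small objects over c, invariant under equivalence and under pullback along arrows d → c. A *K-map* is a small map whose pullbacks to representables lie in K. A *K-sieve* on c is a sieve in K(c). The K-maps of level i are classified by the presheaf Uᵢᴷ, whose value at c is the space of level-i objects of K(c).

**Definition 2.1.** K is a *notion of relation* if:

- **(Σ)** identities and composites of K-maps are K-maps;
- **(Id)** the diagonal of a K-map is a K-map;
- **(Π)** the dependent product of a K-map along a K-map is a K-map;
- **(ℕ)** ℕ → 1 is a K-map;
- **(U)** Uᵢᴷ → 1 is a K-map for every i.

It is *closed under pushouts* if each K(c) is.

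These are the conditions of §2.1, with (U) as the fixpoint property. Closure under pushouts is the further condition for translating pushout types in the usual way.

## 3 The Classification in Action

There are two evident ways to restrict diagrams.

The first is to demand equivalences. For a class W of arrows, let K_W(c) consist of the small X over c such that X(u) → X(uw) is an equivalence whenever w ∈ W. When W contains every arrow, we call these families *locally constant*.

The second is to discard information. A map is *trivial at c* if it is right orthogonal to ∂c → c. In the language of relations, each boundary of shape c has a contractible type of witnesses. A map is *S-trivial* if it is trivial at every c ∈ S. We use the same terms for a notion K when they apply to all K-maps.

### 3.1 Direct Shapes

A *marking* is a class W of arrows, containing the identities, such that uv ∈ W if and only if u ∈ W and v ∈ W. The unmarked arrows into c form a sieve D_c, which we also regard as a full subcategory of I/c. Let E_c be the full subcategory of marked non-identity arrows into c.

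The marking is *admissible* if, for every marked w : d → c, composition with w induces an equivalence of ∞-categorical localizations

> D_d[W⁻¹] ≃ D_c[W⁻¹].

Informally, two cells may be declared equivalent only if they depend on the same data.

**Theorem 3.1 (Classification for direct shapes).** *Let I be a direct shape.*

1. *The assignment W ↦ K_W is a bijection from admissible markings of I to notions of relation closed under pushouts.*
2. *Arbitrary notions of relation are in bijection with pairs (S,W) such that:*
   - *S is a set of objects with nonempty connected boundaries;*
   - *W is an admissible marking of the full subcategory I∖S;*
   - *no E_c, computed in I∖S, has contractible nerve.*

   *The notion given by (S,W) consists of the small S-trivial maps whose restrictions to I∖S are K_W-maps.*

The last condition on pairs only prevents one class from being listed twice.

For example, marking one leg of a span asks that relations be graphs of functions. This marking is not admissible, since D_d is empty and D_c is not. Now consider two types, two relations between them, and a cell comparing the relations. Marking the two arrows from the relations to that cell is admissible, because the relations have the same boundary.

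**Corollary 3.2.** *For each finite n ≥ 1, there are exactly two n-ary notions of relation: all relations, and those whose n projections are equivalences.*

**Corollary 3.3.** *On semi-simplices or semi-cubes, the notions closed under pushouts form a chain indexed by 0 ≤ n ≤ ∞. The n-th demands equivalences in dimensions at most n and allows arbitrary relations above.*

**Corollary 3.4.** *It is undecidable whether K_W is a notion of relation, given a finite poset with a marking W.*

### 3.2 Reflexive Shapes

Call a map *n-coskeletal* if it is trivial in all dimensions above n. For n = ∞ this is no restriction.

**Theorem 3.5 (Classification for reflexive shapes).** *On simplices, affine cubes or cartesian cubes, the notions of relation are the following, for 1 ≤ n ≤ ∞:*

- *the small n-coskeletal maps;*
- *the small n-coskeletal maps whose restriction to dimensions at most n is locally constant.*

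*Exactly two are closed under pushouts: all small maps, and the locally constant ones.*

Local constancy is the form the Kan condition takes for diagrams of spaces: a point over any vertex of a cell extends uniquely over the cell. In these three models, it is thus the only proper restriction on types that satisfies Definition 2.1 and is preserved by pushouts.

## 4 What the Fixpoint Generates

The first three lemmas hold over any countable category. We use the fact that κ-small limits are built from κ-small products and pullbacks, for regular κ, and dually for colimits [13, §4.4.2].

### 4.1 Closure Properties

**Lemma 4.1.** *Let K be a notion of relation.*

1. *Every map between objects of K(c) is a K-map. The source of a K-map into an object of K(c) lies in K(c). The class K(c) is closed under finite limits and exponentials.*
2. *If λ is a constant set and λ → 1 is a K-map, then K(c) is closed under λ-indexed sums and products.*
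3. *The presheaf Ωᴷ of K-sieves gives a K-map Ωᴷ → 1. For a map f in K(c), the largest sieve Eqv(f) over which f is an equivalence is a K-sieve.*
4. *Fix w : d → c. If X(c) → X(w) is surjective on components for all X ∈ K(c), then it is an equivalence for all X ∈ K(c).*
5. *K(c) contains ∅ and is closed under countable sums, countable limits and complemented subobjects.*

*Only (5) uses (ℕ).*

*Proof.* For (1), factor Y → X as its graph, which is a pullback of the diagonal of X, followed by the projection Y × X → X. The rest follows from (Σ) and (Π).

For (2), a λ-indexed family in K(c) is a K-map into λ × c, because representables are connected. Apply (Σ) and (Π).

For (3), Ωᴷ is Σ(X : U₀ᴷ). isProp(X), and Eqv(f) is isEquiv(f). Both predicates are built from Σ, Π and identity types.

For (4), the identity type of two sections of X is again in K(c). Hence the map is surjective on the components of all iterated path spaces. Whitehead's theorem applies.

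For (5), ∅ is the identity type 0 = 1 in ℕ. A complemented inclusion pulls back to the empty or maximal sieve on each representable. The rest follows from (1) and (2). ∎

### 4.2 From Propositions to All Types

**Lemma 4.2 (Saturation).** *Suppose K satisfies (Σ), (Id), (Π) and (U). If all monomorphisms and all maps between representables are K-maps, then all small maps are K-maps.*

*Proof.* Here Ωᴷ is the full subobject classifier Ω. We first show by induction on cardinals λ < κᵢ that λ → 1 is a K-map. The induction hypothesis provides a map

> λ → Σ(X : Uᵢᴷ). Ω^(X×X),  α ↦ (α, <).

It is a monomorphism, since distinct ordinals are non-isomorphic and have no nontrivial automorphisms. This remains true of their constant presheaves on each I/c. The claim follows by (U), (Π) and (Σ).

Thus K(c) is closed under limits indexed by κᵢ-small diagrams, for every i. Every small X over c is such a colimit of representables, which lie in K(c). Consequently Z^X ∈ K(c) whenever Z ∈ K(c), whether or not X ∈ K(c).

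Next we show by induction on n ≥ −1, for all c simultaneously, that every small n-truncated X over c lies in K(c). The case n = −1 is a hypothesis. Otherwise the diagonal of X is (n−1)-truncated, hence a K-map. It is classified by

> X → (Uᵢᴷ)^X,  x ↦ (y ↦ x = y).

This map is a monomorphism by the Yoneda lemma, and its target lies in K(c). Hence so does X.

Finally, every presheaf of spaces is the limit of its Postnikov tower. ∎

Over the one-point category, the lemma says that a class of spaces containing ∅ and satisfying (Σ), (Id), (Π) and (U) contains all small spaces.

### 4.3 Removing Trivial Cells

Say that K *has images* if the support of each Y ∈ K(c) is a K-sieve. In that case, the inclusion of the image of a K-map is a K-map, and finite unions of K-sieves are K-sieves.

**Lemma 4.3.** *A notion closed under pushouts has images. If a notion does not have images, there is an object c such that it is trivial at every object with a split epimorphism onto c.*

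*Proof.* The support of Y is the colimit of its Čech nerve, whose terms are the powers of Y. This is a countable colimit, which proves the first claim.

For the second, put

> cl(Y) := Π(p : Ωᴷ). (Y → p) → p.

This is the least K-sieve containing the support of Y, and its formation commutes with pullback. Suppose it differs from the support. Pulling back along an arrow in the difference gives an object Y ∈ K(c) that has no section and whose closure cl(Y) is maximal. Its support R is contained in ∂c.

For X ∈ K(c), the Čech nerve expresses X^R as a countable limit of objects of K(c). So X^R ∈ K(c). The K-sieve Eqv(X → X^R) contains R and is therefore maximal. It follows that

> Map(∂c, X) ≃ Map(∂c, X^R) ≃ Map(R, X) ≃ X(c).

Thus K is trivial at c. Both properties of Y survive pullback along a split epimorphism, so the argument applies to its source too. ∎

Let S be any set of objects of a direct shape, or the objects of dimension above n in a reflexive shape. Put I′ = I∖S. By (ℕ), an S-trivial notion can exist only if every c ∈ S has nonempty connected boundary. Assume this condition.

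**Lemma 4.4 (Reduction).** *Notions K′ on I′ correspond bijectively to S-trivial notions K on I. Here K consists of the small S-trivial maps that restrict to K′-maps. For c ∈ I′, K is trivial at c exactly when K′ is.*

*Proof.* Let res be restriction to I′, and Ran its fully faithful right adjoint. For c ∈ S, the functor res inverts ∂c → c. So every map Ran(g) is S-trivial.

An S-trivial map inverted by res is an equivalence. This follows by induction on degree, since boundaries are colimits of representables of lower degree. Apply this to the comparison between an S-trivial map f and the pullback of Ran(res f). It shows that f is that pullback.

Hence, for every X, restriction is an equivalence from S-trivial maps over X to maps over res X. It preserves and reflects levels, and preserves composites and diagonals.

It also preserves dependent products. Indeed, the S-trivial maps are those right orthogonal to all maps inverted by res. That class is stable under pullback, so S-trivial maps are closed under dependent products.

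For a given K′, the class K therefore satisfies (Σ), (Id) and (Π). Connectedness gives (ℕ). Its universes are Ran of those of K′, which gives (U).

Conversely, let K be S-trivial and put K′(c) = res K(c). The universes of K′ are res Uᵢᴷ. By the fixpoint property, Uᵢᴷ is itself S-trivial, so Uᵢᴷ ≃ Ran(res Uᵢᴷ). This says that K is obtained from K′ as stated. The axioms transfer to K′ along the equivalence above.

The last assertion follows by adjunction, since for c ∈ I′ the restriction of ∂c is the boundary of c in I′. ∎

## 5 The Classification for Direct Shapes

### 5.1 Which Markings Work

For a marking W, the sieve D_c belongs to K_W(c). It is empty at the identity and nonempty at every unmarked arrow, so K_W determines W. If w : d → c is marked, D_c pulls back to D_d.

**Lemma 5.1.** *For a marking W, the class K_W is a notion of relation if and only if W is admissible. In that case, for marked w : d → c, every object of D_c is joined to the image of D_d by a zigzag of marked arrows.*

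*Proof.* Conditions (Σ), (Id), (ℕ) and closure under pushouts always hold, since limits and colimits are computed pointwise.

The full subcategory of I/c on D_c and the identity is reflective. The reflection sends each marked arrow to the identity, and its unit is marked. Therefore an object of K_W(c) amounts to a presheaf X on D_c[W⁻¹], together with a space over lim X.

If W is admissible, restriction K_W(c) → K_W(d) along each marked arrow is consequently an equivalence respecting levels. Taking spaces of objects gives (U). Taking spaces of sections gives (Π).

Conversely, suppose (Π) and (U) hold. They make this restriction functor fully faithful and essentially surjective, respectively. Consider the objects supported in D_c. We obtain an equivalence from small presheaves on D_c[W⁻¹] to small presheaves on D_d[W⁻¹]. Its left adjoint extends the functor D_d[W⁻¹] → D_c[W⁻¹], which is therefore fully faithful.

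It remains to prove the assertion about zigzags, which gives essential surjectivity. Define ρ(c) to be the least natural number greater than ρ(e) for all unmarked e → c. We prove by induction on the degree of c that the assertion holds and that ρ(d) = ρ(c).

Let z ∈ D_c have rank r. By induction, marked arrows in D_c preserve rank. Unmarked arrows increase it. Thus the objects of rank below r form a K_W-sieve. Adding the objects joined to z by marked zigzags gives a strictly larger one. Their restrictions to D_d must differ, so one of the added objects comes from D_d. This proves the assertion. It also shows that D_c and D_d contain the same ranks, so ρ(c) = ρ(d). ∎

### 5.2 Every Notion with Images Is a Marking

**Proposition 5.2.** *On a direct shape, every notion K with images is K_W for an admissible marking W.*

*Proof.* Let W consist of the arrows w : d → c such that X(c) → X(w) is an equivalence for every X ∈ K(c). Then K ⊆ K_W. Write D_c for the set of arrows into c outside W. Every non-maximal K-sieve on c is contained in D_c.

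We prove by induction on the degree of c that:

- D_c is a K-sieve;
- D_c pulls back to D_d along every w : d → c in W;
- K(c) = K_W(c).

The first two assertions make W a marking, and Lemma 5.1 then makes it admissible.

Let D be the union of the non-maximal K-sieves on c. There are finitely many, so D is itself a non-maximal K-sieve. Since K has images:

> (∗) Every object of K(c) without a section is supported in D.

**Case 1: D = ∂c.** Then D_c = ∂c, and the first two assertions hold.

For a small space A, let [A] be the object over c with value A at the identity and contractible values elsewhere. Let C be the class of A with [A] ∈ K(c). It contains ∅, since [∅] = ∂c. It satisfies (Σ), (Id) and (Π), because [−] preserves these constructions.

To verify (U), consider the restriction map over c,

> Uᵢᴷ → (Uᵢᴷ)^∂c.

Its fiber at the contractible family lies in K(c), and is [Uᵢᶜ], where Uᵢᶜ is the space of level-i members of C. By Lemma 4.2, C contains every small space.

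Now let X ∈ K_W(c). By induction its restriction to ∂c is a K-map, so X^∂c ∈ K(c). The map X → X^∂c is an equivalence over ∂c. Its pullback along any section has the form [A]. It is therefore a K-map, and X ∈ K(c).

**Case 2: D ≠ ∂c.** Let E be the nonempty set of arrows in ∂c outside D. For u : d → c, write D|u for the pullback of D to d.

*Step 1. For u : d → c in E, we have D|u = D_d.*

Consider the following instance of Peirce's law, which is a K-sieve on c:

> θ := Π(p : Ωᴷ). ((p → D) → p) → p.

Take an arrow of E whose source has least degree. On that source, every sieve is either maximal or contained in the pullback of D. The same is true after any further restriction. In either case the formula holds. So θ contains an arrow outside D, and θ is maximal.

Now take any u : d → c in E. The K-sieve D|u is non-maximal, so D|u ⊆ D_d. Put p = D_d, which is a K-sieve by induction. If p were not contained in D|u, the K-sieve p → D|u would be non-maximal, hence contained in p. Then θ would make p maximal, which it is not. This proves Step 1.

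In particular, all arrows of I/c between elements of E lie in W.

*Step 2. Every element of E lies in W.*

Given X ∈ K(c), define Y ⊆ X as follows. At the identity, Y is empty. Over D, it is all of X. For u ∈ E, the space Y(u) consists of the components of X(u) outside the image of X(c).

By Step 1, arrows within E act on X by equivalences, compatibly with the maps from X(c). Hence Y is a subpresheaf, and it inverts the arrows of W within ∂c.

The inclusion Y → X is a K-map. Its pullbacks along elements over ∂c lie in K by induction, and its pullback along a section of X is D. Thus Y ∈ K(c).

By (∗), Y is empty over E. So X(c) → X(u) is surjective on components for all X ∈ K(c) and u ∈ E. Lemma 4.1(4) proves Step 2.

We now have D = D_c, which gives the first two assertions of the induction.

*Step 3. K(c) = K_W(c).*

An object of K_W(c) that is contractible over D is determined by its space A of sections: it has constant value A outside D. Call it F_A.

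Choose u : d → c in E. The restriction of F_A to d lies in K(d) by induction. By (U) and Step 2, it extends to some F ∈ K(c). By Step 1, the K-sieve Eqv(F × D → D) contains u. It is therefore maximal, so F ≃ F_A. Hence every F_A lies in K(c).

Finally, let X ∈ K_W(c). Induction and (Π) give X^D ∈ K(c). The pullbacks of X → X^D along elements over ∂c lie in K by induction. Its pullbacks along sections have the form F_A. So this map is a K-map, and X ∈ K(c). ∎

### 5.3 Proof of Theorem 3.1

Part (1) follows from Lemma 4.3, Proposition 5.2 and Lemma 5.1.

For part (2), let S be the set of all objects at which K is trivial. The notion on I∖S given by Lemma 4.4 is trivial nowhere. It has images by Lemma 4.3, so it is K_W for a unique admissible W.

It remains to show that K_W is trivial at c exactly when the nerve |E_c| is contractible. For the object F_A, restriction from c to ∂c is the constant map

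> A → Map(|E_c|, A).

These maps are all equivalences exactly when |E_c| is contractible. This proves necessity. For sufficiency, any X ∈ K_W(c) maps to X^(D_c), which is trivial at c, and the fibers over sections have the form F_A. ∎

## 6 The Classification for Simplices and Cubes

Let I be a reflexive shape, or its restriction to dimensions at most n with n ≥ 1. A *face* is a representable subobject of a representable; for cartesian cubes this includes diagonals. The following facts can be read off the descriptions of the arrows.

1. Every arrow is a split epimorphism followed by a face inclusion, and face inclusions split. Every sieve is a finite union of faces.
2. An arrow is determined by its vertices. It factors through a face exactly when its vertices do.
3. Arrows to [1] separate vertices, and any two vertices are joined by a zigzag of edges.
4. For k > m ≥ 1, some split epimorphism [k] → [m] is non-invertible on an m-dimensional face.

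For (4), take a face containing two identified vertices in the simplicial case, and a face fixing a retained coordinate in the cubical case.

Call a sieve *proper* if it is neither empty nor maximal. In the next three lemmas, K is a notion with images on I.

**Lemma 6.1.** *If there is a proper K-sieve on [1], then K contains all small maps.*

*Proof.* Such a sieve is an endpoint or the disjoint union of both endpoints. Complemented subobjects and negation show that each endpoint is a K-sieve.

By (2) and (3), each vertex v of an object c is an intersection of pullbacks of endpoints. So it is a K-sieve. By (2), each face is the intersection of the sieves ¬v over the vertices v that it omits. By (1), every sieve is now a K-sieve, so every monomorphism is a K-map.

Let V be the finite set of vertices of c. Their characteristic maps give a map c → Ω^V, which is a monomorphism by (2). Thus c → 1 is a K-map, and so are all maps between representables. Apply Lemma 4.2. ∎

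**Lemma 6.2.** *If there is a proper K-sieve on any object, there is one on [1].*

*Proof.* There is none on [0]. Suppose the least dimension carrying one is m ≥ 2. This sieve restricts to an empty or maximal sieve on each smaller face. It contains a vertex, so by (3) it contains all vertices, and hence all smaller faces. It is therefore ∂[m].

Fix an object e, and let skₖ be the union of its faces of dimension at most k. For s : e → [m], let Aₛ be the pullback of ∂[m]. Then

> skₘ₋₁ = ⋂ₛ Aₛ,  skₘ = ⋂ₛ (Aₛ ∪ (Aₛ → skₘ₋₁)).

The first equation holds because e retracts onto each of its faces, and a face of dimension at least m has a split epimorphism to [m].

For the second, an m-face outside Aₛ is mapped isomorphically by s, and so belongs to Aₛ → skₘ₋₁. For a face of higher dimension, (4) and a retraction provide an s for which that face is outside Aₛ while one of its m-faces is inside. The face then belongs to neither term of the union.

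Hence skₘ is a K-sieve. For an m-face τ, let B_τ be the union of all faces of skₘ other than τ. The inclusion B_τ → skₘ pulls back on each face to the maximal sieve or to ∂[m]. It is therefore a K-map. It follows that

> N_τ := (skₘ → B_τ)

is a K-sieve on e. It consists of the arrows through which τ does not factor.

Now consider the m-dimensional element σ = (∂[m], 0) of Ωᴷ × [1]. It is nondegenerate, because its first component is non-maximal but becomes maximal on every smaller face. Let Y ⊆ Ωᴷ × [1] consist of the elements that do not have σ as a restriction.

For an element x of shape e, any arrow τ : [m] → e with xτ = σ is a face inclusion, by nondegeneracy. The pullback of Y along x is the intersection of the finitely many corresponding N_τ. So the inclusion of Y is a K-map.

View this inclusion over [1]. It is an equivalence over the endpoint 1 and not over the endpoint 0. Lemma 4.1(3) gives a proper K-sieve on [1], contradicting m ≥ 2. ∎

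**Lemma 6.3.** *If there are no proper K-sieves, then K is the class of small locally constant maps.*

*Proof.* Let X ∈ K(c), and decompose it as a sum of connected presheaves. The sum of the summands without a section lies in K(c). Its support is a non-maximal K-sieve, so it is empty. Thus every summand has a section.

The image of a section pulls back to a K-sieve on each representable, which must be empty or maximal. That image is therefore a whole summand. Consequently every map X(c) → X(u) is surjective on components. By Lemma 4.1(4), X is constant over c.

By (U), the universes are constant as well. So K is determined by a single class of spaces, which contains ∅ and satisfies (Σ), (Id), (Π) and (U). Lemma 4.2 shows that it contains all small spaces. ∎

**Proof of Theorem 3.5.** On any shape, all small maps form a notion closed under pushouts. So do the locally constant ones: for them each K(c) is the ∞-category of small spaces, and all restriction functors are equivalences. Lemma 4.4 gives the listed coskeletal notions, since boundaries in dimensions at least 2 are connected.

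Conversely, let n ≤ ∞ be least such that K is trivial in all dimensions above n. Since ∂[1] is disconnected, n ≥ 1. Use Lemma 4.4 to restrict to dimensions at most n. The resulting notion has images, since otherwise Lemma 4.3 would contradict the choice of n. Lemmas 6.1–6.3 leave the two stated possibilities.

If K is closed under pushouts, it already has images, and these lemmas apply without restriction. ∎

## 7 The Classification in Type Theory

We now work in Martin-Löf type theory with a cumulative hierarchy of univalent universes, without classical axioms or higher inductive types.

Let K be a proposition-valued, level-independent predicate on binary relations, satisfying the closure conditions of §2.1. Call the relations that satisfy it *allowed*. We assume that K is *reflexive*: (A,A,=) is allowed for every A.

Say that R *is an equivalence* if both projections from Σab. R a b are equivalences. This is equivalent to the condition used in [21]. By univalence and reflexivity, all such relations are allowed.

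**Theorem 7.1.** *Let K be as above, and let Pᵢ be the proposition that every allowed relation of level i is an equivalence. For every relation R of level i,*

> *K(R) ⟺ (Pᵢ → R is an equivalence).*

*Conversely, each proposition P in the lowest universe defines such a predicate by this formula. With propositional resizing, this is a bijective correspondence.*

*Proof.* The forward implication is the definition of Pᵢ. For the reverse, put P = Pᵢ, and let C be the class of types T such that (1,1,T) is allowed. We use two consequences of the closure conditions.

(a) If R is allowed and T(a,b,r) ∈ C for all r : R a b, then Πabr. T(a,b,r) belongs to C, and the relation (a,b) ↦ Σr. T(a,b,r) is allowed. In particular, C is closed under Σ. Taking R to be equality shows that C is closed under arbitrary products.

(b) If R and R′ are allowed relations between the same types, the fibers of any family of maps g : R a b → R′ a b belong to C. To see this, form the fiber using the clauses for Σ and identity types. Its two sides are contractible, and its relation is the fiber of g.

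Apply (b) to the map (A = B) → ⟦Typeᵢ⟧ A B that sends a path to its graph. The source is allowed by reflexivity, and the target by the fixpoint property. By univalence, the fiber over R says that R is an equivalence. Taking the product of these fibers gives P ∈ C.

Write R^P for the relation (a,b) ↦ (P → R a b). Whenever P implies that R is allowed, R^P is allowed, since it is a dependent product over (1,1,P).

Call a type *P-contractible* if P implies that it is contractible. We claim that every such type T, of any level j, lies in C.

First, its identity types lie in C. They are the fibers of the map from equality on T to its P-th power, whose values are contractible.

Second, every proposition Q implied by P lies in C. The type of such propositions in a given universe is P-contractible, and Q is equivalent to the identity type Q = ⊤ in it.

Third, the type V of P-contractible members of C of level j lies in C. It is the fiber of ⟦Typeⱼ⟧ → ⟦Typeⱼ⟧^P over the contractible relation between 1 and 1.

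The Yoneda embedding t ↦ (t′ ↦ t = t′) now embeds T in T → V, which lies in C. Its fibers are propositions implied by P. Closure under Σ proves the claim.

Finally, suppose P implies that R is an equivalence. Then R^P is allowed. The fibers of R → R^P are P-contractible, so R is allowed by (a).

For the converse, each closure condition may be checked assuming P. It then becomes the corresponding result for equivalences, proved in [21, §§5–6].

With resizing, the allowed relation (1,1,Pᵢ) can be placed at level 0. Hence P₀ implies Pᵢ, and all the Pᵢ agree. The proposition P is recovered from the predicate it defines, because (1,1,P) is an equivalence exactly when P holds. ∎

In particular, a reflexive variant that allows one relation that is not an equivalence allows every relation.

## 8 The Classification in Action: Explained

*Proof of Corollary 3.2.* The minimal objects have empty boundary, so they cannot lie in S. The top object can lie in S only if n = 1. If one leg d → c is marked, then D_d is empty. Admissibility makes D_c empty, so every leg is marked. For n ≥ 2, this leaves the two stated classes. For n = 1, deleting the top object and marking its leg describe the same class. ∎

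*Proof of Corollary 3.3.* Marking the identities and all arrows between dimensions at most n is admissible, since the relevant sieves D_c are empty.

Conversely, let W be admissible. Let n be maximal such that all arrows between dimensions at most n are marked, and assume n is finite. We show by induction on m > n that no non-identity arrow into [m] is marked.

For m = n+1, one such arrow would make the sieve of unmarked arrows into [m] empty, contradicting the choice of n.

For m > n+1, factoring through a facet shows that any such arrow is itself a facet w. So the sieve D of unmarked arrows into [m] contains all faces of dimension at most m−2. By induction, a face in D of dimension above n has no non-identity marked arrows into or out of it within D. By Lemma 5.1, every such face lies in the boundary of w.

This is impossible if m > n+2. If m = n+2, it forces D to be the n-skeleton. That skeleton is a wedge of f−1 spheres of dimension n, where f ≥ 3 is the number of facets. The boundary of w is a single sphere, contradicting admissibility. ∎

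*Proof of Corollary 3.4.* Let Q be the face poset of a nonempty finite simplicial complex, with a vertex v. Add an element d above v alone, and a top element c. Mark the identities, all arrows of Q, and d → c. This is a marking, with D_d = {v} and D_c = Q. It is admissible exactly when the complex is contractible. Contractibility of finite complexes is undecidable, by Novikov's theorem in the form given in [22, appendix]. Apply Lemma 5.1. ∎

## 9 Case Study: Quotients

A translation designed for data refinement might attach data to a relation, such as a choice of representatives. It might also give up translating univalence, or depend on the level. It would then fall outside Definition 2.1. Part of the dichotomy nevertheless survives.

Work in spaces. Suppose each binary relation has a space of *structures*, functorially in equivalences. Suppose also that ∅, 1, binary sums, Σ, Π and identity types act on structured relations and their families, with the usual underlying relations. We make no assumption about a fixpoint.

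**Proposition 9.1.** *If a relation that is not an equivalence carries a structure, then so does every proposition-valued relation of the same level.*

*Proof.* By Whitehead's theorem, taking iterated identity types yields a structured relation (A,B,R) with a projection that is not surjective. Say it is the left one.

Over this relation, take the family with left side a ↦ ¬Σb. R a b and empty right side. At each related pair it is (∅,∅,∅), so it carries the structure of the empty type. Its sum is (A₀,∅,∅), with A₀ nonempty.

Negating once and twice gives (∅,1,∅) and (1,∅,∅). Their sum is (1,1,∅). Any two types form a structured family over this relation, since there is no related pair at which to supply a structure. The product of that family is the total relation between the two types.

Finally, any proposition-valued relation is a sum over the total relation with fibers (1,1,1) or (1,1,∅). Choose their structures by cases. ∎

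The relation between fractions and rational numbers is not an equivalence. A structured translation that includes it must therefore also relate the unit type to the empty type. It cannot provide black-box transport between all related types. Extending [21] to quotients thus requires changing the translation of the type formers, restricting their use, or giving up that guarantee.

## 10 Related Work

*Type theories.* The fixpoint problem and its univalent solution come from Tabareau, Tanter and Sozeau [21]. Anand and Morrisett [2] strengthen parametricity on propositions alone, so their condition depends on the sort. Booij, Escardó, Lumsdaine and Shulman [4] derive classical principles from particular non-parametric terms. They vary the terms, whereas we vary the relations.

*Diagram models.* Shulman [18] constructs univalent universes in inverse diagrams. Kapulkin and Lumsdaine [10] construct homotopical diagram models and give sufficient conditions for lifting type formers. Over spaces, Theorem 3.1 gives the exact condition for dependent products and universes. It also shows that every notion closed under pushouts is one of their models.

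Gepner and Kock [8] identify univalent families with local classes of maps, which is the language of Definition 2.1. Rijke, Shulman and Spitters [17] relate left exactness of a modality to its universe being modal. Lemma 4.4 is an instance of their theory. The coskeletal classes correspond to the levels of simplicial and cubical toposes studied by Kennett, Riehl, Roy and Zaks [12]. Our classes are not assumed to be reflective, accessible, or closed under products along arbitrary maps. The class of equivalences already lacks the last property, so a classification of modalities would miss it.

Two proof devices are borrowed. Raising the truncation level through the Yoneda embedding follows Rijke's construction of truncations [16]. Separating a relation from its boundary uses the open and closed modalities of [17], as in the account of logical relations by Sterling and Harper [20].

*Data refinement.* CoqEAL [7] handles quotients through relational parametricity for generic programs. Trocq [6] introduces intermediate structures between relations and equivalences, and demands different structures at different positions in a type. Corollary 3.2 and Proposition 9.1 explain why some such variation is needed.

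## 11 Conclusion

For level-independent translations of univalent type theory that change only the universe clause, the fixpoint property is a strong constraint. In spaces, it leaves exactly two translations at each positive finite arity. On direct shapes, all translations are assembled from arbitrary relations, equivalences and trivial cells. On simplices and on affine or cartesian cubes, closure under pushouts again leaves exactly two. Cubes with connections, translations that depend on the level, and a constructive classification for general shapes remain to be treated.
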